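# Support Vector Proliferation under Optimal Tail Conditions for Heavy-tailed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, every training sample can be a support vector of the maximum margin classifier, which then coincides with minimum norm least squares. For $n$ standard Gaussian inputs, Ardeshir, Sanford and Hsu proved that this begins at dimension $p=2n\log n$, and they gave experimental evidence that the threshold is universal. We prove universality and determine exactly where it ends. For i.i.d. features $\xi$ with mean zero and variance one, and $p/n\to\infty$, the Gaussian threshold holds if and only if $\mathbb P[|\xi|>t]=o(t^{-4}\log^3t)$. This condition covers every $\alpha$ sub-exponential distribution. Under it, the transition has width of order $n$ and a Gumbel profile, which we also compute for unequal variances. For power-law tails of index $\nu\in(2,4)$, the threshold moves to $n^{(\nu+2)/(2\nu-2)}$, is no longer sharp, and has a Fréchet profile.

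## 1 Introduction

Classical theory explains the success of support vector machines by the small number of their support vectors. Overparameterized models can behave in the opposite way: all training samples are support vectors, and the classifier equals the minimum norm interpolator of the labels. This phenomenon is called *support vector proliferation* (SVP). It replaces a quadratic program by a closed formula, and it has become a standard route to benign overfitting in classification [3, 6, 7].

The dimension at which SVP begins is known precisely only for Gaussian inputs. Ardeshir, Sanford and Hsu [5] located it at $2n\log n$. Their experiments showed the same transition for other feature distributions, and they left its universality unproved. For sub-gaussian features the threshold is known up to constant factors [4, 5]. To our knowledge, the constant has been open even for random signs, and the order has been open for heavy tails.

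Our heavy-tailed setting follows the work of Okudo and Kobayashi [1], which extends that of Chatterji and Long [2]. They show that $\alpha$ sub-exponential samples are nearly orthogonal when $p\gtrsim n^2(\log n)^{2/\alpha}$, and deduce that gradient descent weights all samples equally up to a constant factor. They use this to bound the test error, but it has a second consequence. Gradient descent converges in direction to the maximum margin classifier [9], so a bounded ratio of weights forces every dual coefficient to be positive. Thus SVP survives heavy tails, at least in quadratic dimension.

We study the dual coefficients, or weights, down to dimension $n\log n$ and below. There the smallest weight can vanish, but no weight is much larger than the average. This one-sided balance lets us replace the features by Gaussian ones, one at a time, without changing the law of the smallest weight. Only a few exceptionally large entries escape this argument, and their size determines whether universality holds.

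### 1.1 Related works

**Support vector proliferation:** Muthukumar et al. [3] proved SVP for Gaussian features. Hsu, Muthukumar and Xu [4] showed that $p\ge Cn\log n$ suffices for independent isotropic sub-gaussian features, and gave the leave-one-out criterion that we use. Ardeshir et al. [5] proved a lower bound of the same order. In the isotropic Gaussian case they obtained the constant $2$ and bounded the width of the transition by $O(n\sqrt{\log n})$. Sufficient conditions are also known for mixtures [6, 7] and kernels [8]. Work on benign overfitting under weak moment assumptions [10, 11] concerns the risk rather than this threshold.

**Heavy-tailed random matrices:** Our criterion is analogous to that of Lee and Yin [12], who showed that edge universality for Wigner matrices is equivalent to $\mathbb P[|\xi|>t]=o(t^{-4})$. For heavier power laws, the largest entries govern the extreme eigenvalues [13]. We borrow the strategy of treating large entries separately. We also use Lindeberg's method with a smoothed maximum [14], the truncation approach to smallest singular values [15], and stochastic domination [16].

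## 2 Preliminaries

This section describes the tail condition, the data and the event under study.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1$ for the all-ones vector. Let $g$ be standard normal and $\bar\Phi(x)=\mathbb P[g>x]$. Throughout,
$$\ell=\log n,\qquad \tau=p/\sqrt n .$$
Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$ and may change between lines.

### 2.2 Admissible tails

**Definition 1 (Admissible tail).** A nonincreasing function $H:(0,\infty)\to[0,1]$ is *admissible* if $t^4H(t)/\log^3t\to0$ as $t\to\infty$.

**Example 2.** The $\alpha$ sub-exponential tail $\min(1,2e^{-ct^\alpha})$ is admissible for every $\alpha>0$. So is the tail of any random variable with a finite fourth moment.

### 2.3 Data generation process

We use product inputs as in [1], without a mean shift, and fixed labels as in [4, 5].

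1. Sample independent mean-zero variables $q_{ij}$, for $i\le n$ and $j\le p$, with $\mathbb E q_{ij}^2=\lambda_j$.
2. For an arbitrary orthogonal matrix $U$, set $x_i=Uq_i$.
3. Let $y_1,\dots,y_n\in\{\pm1\}$ be arbitrary deterministic labels.

All these choices may depend on $n$. Random labels independent of the inputs are covered by conditioning. We put
$$s_k=\sum_{j=1}^p\lambda_j^k,\qquad d=\frac{s_1^2}{s_2},\qquad D=\frac dn+\frac{2s_1s_3}{s_2^2}-3 .$$
If the variances are equal, then $d=p$ and $D=p/n-1$.

### 2.4 Maximum margin algorithm

Let $Z=(z_{ij})$ have rows $z_i=y_ix_i$, and let $K=ZZ^\top$. The maximum margin classifier minimizes $\|u\|$ subject to $z_i\cdot u\ge1$ for all $i$. If $K$ is invertible, the minimum norm interpolator of the labels is $Z^\top K^{-1}\mathbf 1$.

**Definition 3.** SVP is the event that $K$ is invertible and all coordinates of $a=K^{-1}\mathbf 1$ are positive.

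On this event, the Karush–Kuhn–Tucker conditions show that the two estimators coincide and that $a$ is the vector of dual coefficients. Our proofs give the same results if "positive" is replaced by "nonnegative". Since $K$ does not depend on $U$, we take $U=I$.

### 2.5 Assumptions

- **(A1)** $p/n\to\infty$.
- **(A2)** $\lambda_j\le1$ for all $j$, and $s_1\ge\kappa p$ for a fixed $\kappa\in(0,1]$.
- **(A3)** $\mathbb P[|q_{ij}|>t]\le H(t)$ for a fixed admissible $H$.

For the converse results we use the following assumption, which implies (A2).

- **(A4)** The $q_{ij}$ are copies of a fixed variable $\xi$ with mean zero and variance one.

Under (A2), we have $\kappa^kp\le s_k\le p$. Hence $\kappa p\le d\le p$ and $D=d/n+O(1)$.

## 3 Main results

### 3.1 Universality

**Theorem 4.** Under (A1)–(A3),
$$\mathbb P[\mathrm{SVP}]=\exp\big(-n\bar\Phi(\sqrt D)\big)+o(1).\tag{1}$$

The proof is given in Section 4. The relation $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ now gives the location, width and shape of the transition.

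**Corollary 5.** Assume (A1)–(A3) and fix $\varepsilon>0$. Then $\mathbb P[\mathrm{SVP}]\to1$ if $d\ge(2+\varepsilon)n\log n$, and $\mathbb P[\mathrm{SVP}]\to0$ if $d\le(2-\varepsilon)n\log n$. If the variances are equal and
$$p=n\big(2\log n-\log\log n-\log4\pi+1+x+o(1)\big),$$
then $\mathbb P[\mathrm{SVP}]\to\exp(-e^{-x/2})$.

For $\alpha$ sub-exponential inputs, the value of $\alpha$ therefore affects neither the threshold nor the limit law. We can also compute the limiting ratio of weights, which the method of [1] bounds in quadratic dimension.

**Corollary 6.** Assume (A1)–(A3) with an $\alpha$ sub-exponential $H$. If $d/(n\log n)\to A\in(2,\infty)$, then in probability
$$\frac{\max_ia_i}{\min_ia_i}\to\frac{\sqrt A+\sqrt2}{\sqrt A-\sqrt2}.$$

### 3.2 Heavier tails

The tail condition cannot be weakened.

**Theorem 7.** Under (A4), the following are equivalent.

1. $\mathbb P[|\xi|>t]=o(t^{-4}\log^3t)$.
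2. Formula (1) holds whenever $p/n\to\infty$.
3. For some constant $A>0$, $\mathbb P[\mathrm{SVP}]\to1$ when $p=\lceil An\log n\rceil$.

For power laws of index below four, a different law takes over.

**Theorem 8.** Assume (A1) and (A4), and let $\mathbb P[|\xi|>t]$ be regularly varying with index $-\nu$, where $2<\nu<4$. Put $m_\nu=\mathbb E[\max(g,0)^\nu]$. Then
$$\mathbb P[\mathrm{SVP}]=\exp\big(-m_\nu\,np\,\mathbb P[|\xi|>p/\sqrt n]\big)+o(1).$$
In particular, if $\mathbb P[|\xi|>t]\sim bt^{-\nu}$ and $p\sim x\,n^{(\nu+2)/(2\nu-2)}$, then $\mathbb P[\mathrm{SVP}]\to\exp(-bm_\nu x^{1-\nu})$.

For example, Student features with four degrees of freedom have the Gaussian threshold, although their fourth moment is infinite. With three degrees of freedom, the threshold is of order $n^{5/4}$. Corollary 6 and Theorems 7 and 8 are proved in Appendices B.2 and B.3.

## 4 Sketch of proof of Theorem 4

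We state the lemmas and then deduce the theorem from them. The lemmas are proved in Appendix B.1.

**Definition 9.** Let $Y$ be $Z$ or a submatrix of it. Set $G=(YY^\top)^{-1}$ if $\lambda_{\min}(YY^\top)\ge\kappa p/2$, and $G=0$ otherwise. Set $a=G\mathbf 1$ and $w=Y^\top a$, and let $c_j$ be column $j$ of $Y$. Superscripts $(i)$, $(J)$ and $[j]$ indicate the deletion of row $i$, of a set $J$ of rows, and of column $j$. Finally, set
$$t_{ij}=z_{ij}w^{(i)}_j,\qquad T_i=\sum_jt_{ij}.$$

Thus $T_i$ is the leave-one-out margin of sample $i$. We always have
$$\|G\|\le\frac2{\kappa p},\qquad\|a\|\le\frac2{\kappa\tau},\qquad\|w\|^2\le\frac{2n}{\kappa p}.\tag{2}$$
The first lemma shows that the case $G=0$ is negligible.

**Lemma 10.** Assume (A1) and (A2), and let the $z_{ij}^2$ be uniformly integrable. Fix $\varepsilon>0$ and an integer $k$. For large $n$, with probability at least $1-e^{-cp}$, every $Y$ obtained by deleting any rows and at most $k$ columns satisfies $\lambda_{\min}(YY^\top)\ge s_1-\varepsilon p$.

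Let $\mathcal E$ be this event for $\varepsilon=\kappa/2$ and a sufficiently large fixed $k$. On $\mathcal E$, block inversion and the Sherman–Morrison formula give
$$a_i=G_{ii}(1-T_i),\qquad \frac{G_{il}}{G_{ll}}=-\sum_jz_{lj}\,(G^{(l)}c_j)_i\quad(i\ne l),\tag{3}$$
$$Gc_j=\frac{G^{[j]}c_j}{1+c_j^\top G^{[j]}c_j},\qquad w_j=\frac{c_j\cdot a^{[j]}}{1+c_j^\top G^{[j]}c_j},\qquad a=a^{[j]}-w_jG^{[j]}c_j.\tag{4}$$
These also hold for the submatrices used below. In particular, on $\mathcal E$, SVP means $\max_iT_i<1$, as in [4]. Since $w^{(i)}$ is independent of $z_i$, Chebyshev's inequality gives
$$\mathbb P[\mathrm{SVP}]\ge1-Cn^2/p-o(1).\tag{5}$$

**Definition 11.** A *marking* is a family of events $A_{ij}$ such that the pairs $(z_{ij},1_{A_{ij}})$ are independent. An entry is marked if its event occurs. A row is marked if it contains a marked entry.

The next lemma says that $t_{ij}$ can be large only if $|z_{ij}|$ is nearly of order $\tau$ or larger.

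**Lemma 12.** Assume (A1), (A2) and $p\le n^3$. Suppose that $\mathbb E|z_{ij}|^\rho\le C$ and $p^{\rho-1}\ge n^{2+c}$ for some fixed $\rho\in(2,4)$.

1. For $\eta\in[\ell^{-2},1]$ and $\varepsilon\in(0,\infty]$, both possibly depending on $n$,
$$\mathbb P\big[\exists i,j:|z_{ij}|\le\varepsilon\tau,\ |t_{ij}|>\eta\big]\le2\sum_{i,j}\mathbb E\Big[\exp\Big(-\frac{\kappa^2\eta^2\tau^2}{16z_{ij}^2}\Big);\,|z_{ij}|\le\varepsilon\tau\Big]+o(1).$$
2. Take a marking in which every entry with $|z_{ij}|>\tau/\ell^3$ is marked, and $\mathbb P[A_{ij}]\le n^\theta/(np)$ with $\theta\le1/10$. For $x\in(0,1]$, put $\delta_x=\exp(-\kappa x^2\min(p/n,\ell^2)/5)$. Then
$$\mathbb P\big[|T_i|>x\text{ for some unmarked row}\big]\le2n\delta_x+o(1),$$
$$\mathbb P\big[|T_i-t_{ij}|>x\text{ for some marked entry}\big]\le2n^\theta\delta_x+o(1).$$

Near orthogonality also implies that a few samples have little effect on the weights of the others.

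**Lemma 13.** Assume (A1), (A2), $p\le n\ell^{3/2}$ and $\mathbb E|z_{ij}|^{3.9}\le C$. Then w.h.p., every set $J$ of at most $n^{1/10}$ rows satisfies
$$\max_{i\notin J}p\,|a_i-a_i^{(J)}|\le2n^{-1/30}.$$

**Definition 14.** Put $c_0=\kappa/1000$ and $M=n^{1/2-c_0}$. We call $Z$ *light* if (A1) and (A2) hold, $p\le n\ell^{3/2}$, and
$$\mathbb E|z_{ij}|^{3.9}\le C,\qquad\mathbb Ez_{ij}^4\le C\ell^4,\qquad\mathbb E|z_{ij}|^r\le C_rM^r\ \text{ for every }r\ge2 .$$

The next lemma is the one-sided balance of weights.

**Lemma 15.** If $Z$ is light and $n$ is large, then $\|a^{[j]}\|_\infty\le n^{-1+c_0}$ for all $j$, with probability at least $1-n^{-10}$.

It yields a comparison with the Gaussian model. Let $a^{\mathrm G}$ be the weight vector when $z_{ij}\sim N(0,\lambda_j)$.

**Lemma 16.** Let $Z$ be light. Uniformly over nonempty sets $I$ of rows, $h\in\mathbb R$ and $\sigma\in\{\pm1\}$,
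$$\mathbb P\Big[\min_{i\in I}\sigma pa_i>h\Big]\le\mathbb P\Big[\min_{i\in I}\sigma pa_i^{\mathrm G}>h-2\ell^{-2}\Big]+o(1).$$
The same holds with $a$ and $a^{\mathrm G}$ interchanged.

The Gaussian model is solved by rotation invariance.

**Lemma 17.** Assume (A1), (A2) and $p\le n\ell^{3/2}$. Uniformly over nonempty $I$ and $|h|\le3\ell^{-2}$,
$$\mathbb P\Big[\min_{i\in I}pa_i^{\mathrm G}>h\Big]=\exp\big(-|I|\bar\Phi(\sqrt D)\big)+o(1).$$

**Proof of Theorem 4.** By passing to subsequences, we may treat each range of $p$ separately. Assumption (A3) bounds $\mathbb E|z_{ij}|^{3.9}$, so Lemma 12 applies with $\rho=3.9$ whenever $p\le n^3$.

*Step 1: no single term is large.* Suppose that $n\ell/2\le p\le n^3$. Let $V$ be an independent standard exponential variable. For fixed $c>0$,
$$\mathbb Ee^{-c\tau^2/z_{ij}^2}=\mathbb P\big[|z_{ij}|>\tau\sqrt{c/V}\big]\le e^{-\ell^2}+\mathbb E\Big[H\big(\tau\sqrt{c/(1+V)}\big);V\le\ell^2\Big]=o(\ell^3\tau^{-4}).$$
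Also $np\,\ell^3\tau^{-4}=(n\ell/p)^3\le8$. Lemma 12(1) with $\varepsilon=\infty$ therefore gives
$$\max_{i,j}|t_{ij}|\le1/4\quad\text{w.h.p.}\tag{6}$$

*Step 2: $p>n\ell^{3/2}$.* The right side of (1) tends to one. If $p>n^3$, use (5). Otherwise, mark the entries with $|z_{ij}|>\tau/\ell^3$, so that $np\,\mathbb P[A_{ij}]\le C\ell^{15}$. Lemma 12(2) and (6) give $\max_i|T_i|\le1/2$ w.h.p.

*Step 3: truncation.* From now on, $p\le n\ell^{3/2}$. Put $\delta=M^{-4}\ell^3$. Mark an entry if $|z_{ij}|>M$ or if an independent coin of probability $\delta$ succeeds. By (A3),
$$\delta\le\mathbb P[A_{ij}]\le C\delta\le n^{5c_0}/(np),\qquad b_{ij}^2:=\mathbb E[z_{ij}^2\mid A_{ij}]\le CM^2 .$$
Replace each marked entry by an independent variable with values $\pm b_{ij}$ and mean $\mathbb E[z_{ij}\mid A_{ij}]$. Call the resulting matrix $\tilde Z$ and its weights $\tilde a$.

The entries of $\tilde Z$ are independent, are bounded by $CM$, and have the original means and variances. Moreover, $\mathbb E|\tilde z_{ij}|^r\le\mathbb E[|z_{ij}|^r;|z_{ij}|\le M]+C_rM^r\delta$, so $\tilde Z$ is light. Lemmas 16 and 17 give, uniformly in $I$,
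$$\mathbb P\Big[\min_{i\in I}p\tilde a_i>\pm\ell^{-2}\Big]=\exp\big(-|I|\bar\Phi(\sqrt D)\big)+o(1).\tag{7}$$
Let $J$ be the set of marked rows. Then $|J|\le n^{1/10}$ w.h.p., and the two matrices agree outside $J$. Applying Lemma 13 to both, we obtain
$$\max_{i\notin J}p|a_i-\tilde a_i|<\ell^{-2}\quad\text{w.h.p.}\tag{8}$$

*Step 4: $n\ell/2\le p\le n\ell^{3/2}$.* Apply Lemma 12(2) to both matrices with $x=1/4$ and $\theta=5c_0=\kappa/200$. Here $n^\theta\delta_{1/4}\le n^{\kappa/200-\kappa/160}\to0$. The bound (6) also holds for $\tilde Z$, by Lemma 12(1) and $|\tilde z_{ij}|\le CM$. Hence w.h.p. every $i\in J$ has $|T_i|\le1/2$ in both matrices, and so $a_i>0$ and $\tilde a_i>0$. Together with (8), this shows that, outside an event of probability $o(1)$,
$$\min_ip\tilde a_i>\ell^{-2}\ \Longrightarrow\ \mathrm{SVP}\ \Longrightarrow\ \min_ip\tilde a_i>-\ell^{-2}.$$
Now (7) gives (1).

*Step 5: $p<n\ell/2$.* Here $D\le\ell/2+C$, so $\sqrt n\,\bar\Phi(\sqrt D)\to\infty$. Take $\lfloor\sqrt n\rfloor$ disjoint blocks of $\lfloor\sqrt n\rfloor$ rows. By (7) and Markov's inequality, w.h.p. at least half of the blocks contain an index with $p\tilde a_i\le-\ell^{-2}$. One such block is disjoint from $J$, and (8) then gives a negative $a_i$. Both sides of (1) tend to zero. ∎

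## 5 Conclusion

We have determined when support vector proliferation occurs for product inputs with $p/n\to\infty$. The findings are:

1. The threshold $2n\log n$ is universal, and the transition has a Gumbel profile on the scale $n$.
2. For i.i.d. features of unit variance, universality is equivalent to $\mathbb P[|\xi|>t]=o(t^{-4}\log^3t)$.
3. For power laws of index $\nu\in(2,4)$, single entries of size $p/\sqrt n$ delay the transition to dimension $n^{(\nu+2)/(2\nu-2)}$.

Several cases lie outside these results:

1. Features of infinite variance, and the range where $p/n$ stays bounded.
2. Strongly anisotropic spectra that violate (A2).
3. Labels that depend on the inputs, as in mixture models.

# Supplementary Materials

## A Concentration inequalities

Let $X_k$ be finitely many independent mean-zero variables with $\sum_k\mathbb EX_k^2\le v$. We use two classical inequalities; see [17].

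**Proposition 18 (Truncated Bernstein inequality).** For $x,y>0$,
$$\mathbb P\Big[\Big|\sum_kX_k\Big|\ge x,\ \max_k|X_k|\le y\Big]\le2\exp\Big(-\frac{x^2}{2v+xy}\Big).$$

This is the one-sided Bernstein inequality applied to $\min(\pm X_k,y)$. These variables have nonpositive means and second moments at most $\mathbb EX_k^2$.

**Proposition 19 (Rosenthal's inequality).** For $r\ge2$,
$$\mathbb E\Big|\sum_kX_k\Big|^r\le C_r\Big(v^{r/2}+\sum_k\mathbb E|X_k|^r\Big).$$

We write $X\prec Y$ if, for all fixed $\varepsilon,L>0$ and large $n$, we have $\mathbb P[|X|>n^\varepsilon Y]\le n^{-L}$, uniformly in all indices. Let $z$ be a row or column of a light matrix, and let $b$ be independent of $z$. Proposition 19 with large $r$ gives
$$b\cdot z\prec\|b\|+M\|b\|_\infty.\tag{9}$$

## B Missing proofs

### B.1 Proofs of lemmas used in the proof of Theorem 4

#### B.1.1 Proof of Lemma 10

Let $f_R(x)=\min(x^2,R^2)$. By uniform integrability, each entry is the sum of a bounded centered variable and a centered variable of arbitrarily small variance. For a unit vector $u$, this splits $u\cdot c_j$ as $X'+X''$, with $\mathbb EX'^4$ bounded and $\mathbb EX''^2$ small. Since
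$$\big((X'+X'')^2-R^2\big)_+\le4X'^4/R^2+2X''^2,$$
there is a fixed $R$ such that $\mathbb Ef_R(u\cdot c_j)\ge\lambda_j-\varepsilon/4$ for all $u$ and $j$.

Put $W=\sup_{\|u\|=1}\sum_j\big(\mathbb Ef_R(u\cdot c_j)-f_R(u\cdot c_j)\big)$. The function $f_R$ is $2R$-Lipschitz, so symmetrization and contraction [17] give $\mathbb EW\le4R\sqrt{np}=o(p)$. Changing one column changes $W$ by at most $R^2$. By the bounded differences inequality, $W\le\varepsilon p/2$ with probability at least $1-e^{-cp}$.

On this event, deleting $k$ columns leaves a smallest eigenvalue of at least $s_1-3\varepsilon p/4-kR^2\ge s_1-\varepsilon p$. Deleting rows cannot decrease it. ∎

#### B.1.2 Proof of Lemma 12

If $\mathbb E|z_{ij}|^\rho\le C$, Proposition 19 gives $\mathbb E|b\cdot z|^\rho\le C\|b\|^\rho$ for any fixed $b$ and any row or column $z$. Apply this conditionally in (3) and (4), using (2). The complement of $\mathcal E$ contributes an exponentially small amount, so
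$$\mathbb E|a_i|^\rho\le Cp^{-\rho},\qquad\mathbb E|w_j|^\rho\le C\tau^{-\rho},\qquad\mathbb E|(Gc_j)_i|^\rho\le Cp^{-\rho}.\tag{10}$$
These bounds also hold after deleting a row, a column, or both.

*Part 1.* Fix $i,j$, and let $a'$ be the weight vector with row $i$ and column $j$ deleted. By (4), on $\mathcal E$,
$$|t_{ij}|\le\Big|\sum_{k\ne i}X_k\Big|,\qquad X_k=z_{ij}\,a'_k\,z_{kj}.$$
The three factors of $X_k$ are independent. By (10),
$$\mathbb P\big[\max_k|X_k|>\ell^{-4}\big]\le C\ell^{16}np^{-\rho}.$$
The sum of this over $i,j$ is $C\ell^{16}n^2p^{1-\rho}=o(1)$.

Given $z_{ij}$ and $a'$, the $X_k$ are independent and centered, with total variance at most $v=4z_{ij}^2/(\kappa\tau)^2$. Proposition 18 bounds the conditional probability that $|\sum_kX_k|>\eta$ and $\max_k|X_k|\le\ell^{-4}$ by
$$2e^{-\eta^2/(4v)}+2e^{-\ell^2/2}.$$
Integrate over $|z_{ij}|\le\varepsilon\tau$ and sum over $i,j$.

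*Part 2.* Part 1 with $\eta=\ell^{-2}$ and $\varepsilon=\ell^{-3}$ shows that w.h.p. $|t_{ij}|\le\ell^{-2}$ for all unmarked entries. The probability that some row has two marks is at most $n^{2\theta-1}=o(1)$.

Given $w^{(i)}$, the terms $t_{ij}$ are independent and centered, with total variance at most $2n/(\kappa p)$. Proposition 18 gives
$$\mathbb P\big[|T_i|>x,\ \max_j|t_{ij}|\le\ell^{-2}\big]\le2\delta_x .$$
The same bound holds with term $j$ omitted from both the sum and the maximum, and that event is independent of $A_{ij}$. Summing over rows, or over entries with weights $\mathbb P[A_{ij}]$, proves the two claims. ∎

#### B.1.3 Proof of Lemma 13

We use (10) with $\rho=3.9$. First,
$$\mathbb P\big[\max_{i,j}|t_{ij}|>n^{1/40}\big]\le Cnp\,\tau^{-3.9}n^{-3.9/40}\le Cn^{0.05-0.0975}\to0 .$$
Proposition 18 then gives $\max_i|T_i|\le n^{1/35}$ w.h.p. By (3), $p\|a\|_\infty\le n^{1/30}$ w.h.p.

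Next, set $B_{il}=G_{il}/G_{ll}$ for $i\ne l$, and $B_{ll}=0$. Given the rows other than $l$, the sum for $B_{il}$ in (3) has independent centered terms with total variance at most $G^{(l)}_{ii}\le C/p$. The probability that some term, for some $i,l,j$, exceeds $n^{-1/5}$ in absolute value is at most
$$Cn^2p^{1-3.9}n^{3.9/5}\le Cn^{-0.12}.$$
By Proposition 18, $\max_{i,l}|B_{il}|\le n^{-1/6}$ w.h.p.

Let $L$ be the complement of $J$. The identity $(K_{LL})^{-1}=G_{LL}-G_{LJ}G_{JJ}^{-1}G_{JL}$ yields
$$a_L-a^{(J)}=G_{LJ}G_{JJ}^{-1}a_J=B_{LJ}(I+B_{JJ})^{-1}a_J .$$
The absolute row sums of $B_{LJ}$ and $B_{JJ}$ are at most $n^{1/10-1/6}=n^{-1/15}$. Hence $p\|a_L-a^{(J)}\|_\infty\le2n^{-1/15}n^{1/30}$. ∎

#### B.1.4 Proof of Lemma 15

Consider a submatrix with a bounded number of rows and columns deleted. Suppose that $\|a'\|_\infty\prec n^{-1+\theta}$ for all weight vectors $a'$ obtained by deleting one more row and one more column. By (2), (4) and (9),
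$$w^{(i)}_j\prec n^{-1/2}+Mn^{-1+\theta}.$$
A second application of (9) gives
$$T_i\prec1+M\big(n^{-1/2}+Mn^{-1+\theta}\big)\prec1+n^{\theta-2c_0}.$$
By (3), $\|a\|_\infty\prec n^{-1+\max(\theta-2c_0,0)}$.

The hypothesis holds with $\theta=1/2$ by (2). After $\lceil1/(4c_0)\rceil$ iterations we obtain $\|a^{[j]}\|_\infty\prec n^{-1}$, which implies the lemma. ∎

#### B.1.5 Proof of Lemma 16

Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $v\in\mathbb R^n$, put
$$F(v)=\varphi\Big(\sum_{i\in I}e^{-\ell^3(\sigma v_i-h)}\Big).$$
Then
$$1\{\min_I\sigma v_i\ge h+\ell^{-2}\}\le F(v)\le1\{\min_I\sigma v_i>h-\ell^{-2}\}.$$
It therefore suffices to prove that $\mathbb EF(pa)-\mathbb EF(pa^{\mathrm G})\to0$ uniformly.

The derivatives of $\varphi$ vanish when its argument exceeds $2$. Hence
$$\sum_i|\partial_iF|\le C\ell^3,\qquad\sum_{i,l}|\partial_{il}F|\le C\ell^6 .$$
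Let $\pi$ be the probability vector on $I$ proportional to $e^{-\ell^3\sigma v_i}$. If $\|\Delta\|_\infty\le\ell^{-3}$, each exponential changes by a factor of at most $e$ between $v$ and $v+\Delta$. By the chain rule and Jensen's inequality, the remainder after second-order Taylor expansion at $v$ is then at most
$$C\ell^9\sum_i\pi_i|\Delta_i|^3.\tag{11}$$

Replace the columns of $Z$ by Gaussian columns one at a time. All intermediate matrices are light, with common constants. At step $j$, condition on the other columns and write $G=G^{[j]}$ and $a=a^{[j]}$. By Lemmas 10 and 15, we may assume that $G\ne0$ and $\|a\|_\infty\le n^{-1+c_0}$, at a cost of $O(n^{-10})$.

Let $z$ be either version of column $j$. By (4), inserting it changes $pa$ by
$$\Delta=-\frac{VS}{1+Q},\qquad V=pGz,\quad S=z\cdot a,\quad Q=z^\top Gz\ge0 .$$
The mean $\bar Q=\lambda_j\operatorname{tr}G$ of $Q$ is the same for both versions. Put $R=Q-\bar Q$. From (2), (9) and the fourth moment bound,
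$$V_i\prec M,\qquad S\prec n^{-1/2},\qquad\mathbb EV_i^4\le C\ell^4,\qquad\mathbb ER^2\le C\ell^4\operatorname{tr}G^2\le C\ell^4/n .$$
In particular, $\|\Delta\|_\infty\prec n^{-c_0}$, so (11) applies. All these variables have polynomially bounded moments, so the exceptional events in $\prec$ contribute negligibly to expectations. We compare the three orders of the expansion.

*First order.* We have
$$\frac1{1+Q}=\frac1{1+\bar Q}-\frac R{(1+\bar Q)^2}+O(R^2),\qquad\mathbb E\big[|V_iS|R^2\big]\prec Mn^{-3/2}=n^{-1-c_0}.$$
The expectation of $V_iS$ depends only on $\lambda_j$. Let $\gamma_k=\mathbb Ez_{kj}^4-3\lambda_j^2=O(\ell^4)$. The two expectations of $V_iSR$ differ by
$$\sum_k\gamma_k(pG)_{ik}\,a_kG_{kk}\prec n^{1/2}\cdot n^{-1+c_0}\cdot n^{-1}.$$

*Second order.* We have $(1+Q)^{-2}=(1+\bar Q)^{-2}+O(|R|)$. By Hölder's inequality, $\mathbb E[|V_iV_lR|S^2]\prec n^{-3/2}$. The two expectations of $V_iV_lS^2$ differ by
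$$\sum_k\gamma_k(pG)_{ik}(pG)_{lk}\,a_k^2\prec n^{-2+2c_0}.$$

*Remainder.* We have $\mathbb E|\Delta_i|^3\le\mathbb E|V_iS|^3\prec n^{-3/2}$, and $\pi$ does not depend on $z$.

One replacement thus changes $\mathbb EF$ by $O(n^{-1-c_0/2})$. There are $p\le n\ell^{3/2}$ replacements, so the total change tends to zero. ∎

#### B.1.6 Proof of Lemma 17

The law of the Gaussian matrix $Z$ is invariant under left multiplication by orthogonal matrices. Rotate $\mathbf 1/\sqrt n$ to the first basis vector. Let $z$ be the first row of the rotated matrix, and let $Y$ consist of its other $N=n-1$ rows.

The first column of the inverse Gram matrix is $\zeta\,(1,-b)$, where $\zeta$ is its first entry and $b=(YY^\top)^{-1}Yz$. Left rotations of $Y$ rotate $b$ and preserve $\zeta$. Rotating back, we obtain the representation
$$a_i^{\mathrm G}=\zeta\Big(1+\|b\|\frac{\sqrt n\,(g_i-\bar g)}{\|\mathbf g-\bar g\mathbf 1\|}\Big),\tag{12}$$
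where $\mathbf g=(g_i)$ is standard Gaussian and $\bar g$ is its average.

We claim that
$$s_1\zeta=1+o_P(1),\qquad\|b\|^{-2}=D+o_P(1).\tag{13}$$
Let $\Sigma=\operatorname{diag}(\lambda_j)$, and write $YY^\top=s_1(I+E_1)$ and $Y\Sigma Y^\top=s_2(I+E_2)$. For a fixed unit vector $u$, $u^\top E_mu$ is a sum of independent centered chi-square variables with weights at most $C/p$. Bernstein's inequality on a $1/4$-net gives $\|E_m\|=O_P(\sqrt{n/p})$. The same bound holds for $K/s_1-I$, which proves the first claim.

Given $Y$, the vector $b$ is centered Gaussian with covariance
$$\Gamma=d^{-1}(I+E_1)^{-1}(I+E_2)(I+E_1)^{-1}.$$
Thus $\|b\|^2=(1+O_P(n^{-1/2}))\operatorname{tr}\Gamma$. Expanding the inverses,
$$d\operatorname{tr}\Gamma=N+\operatorname{tr}E_2-2\operatorname{tr}E_1+3\operatorname{tr}E_1^2-2\operatorname{tr}E_1E_2+O_P\big(n(n/p)^{3/2}\big).$$
Here $\operatorname{tr}E_m=O_P(\sqrt{n/p})$ and
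$$\mathbb E\operatorname{tr}E_1E_m=N(N+1)\frac{s_{m+1}}{s_1s_m}.$$
In the sum $\operatorname{tr}E_1E_m=\sum_{i,k}(E_1)_{ik}(E_m)_{ik}$, each term has second moment $O(p^{-2})$, and terms with disjoint index pairs are independent. Its variance is therefore $O(n^3/p^2)$. Consequently,
$$\|b\|^2=\frac nd\Big(1+\frac{3n}d-\frac{2ns_3}{s_1s_2}+O_P\big((n/p)^{3/2}+n^{-1/2}\big)\Big).$$
Taking reciprocals proves (13), since $p/n\to\infty$ and $p/n\le\ell^{3/2}$.

Now $D\to\infty$ and $|h|D\to0$. By (12) and (13), the event in the lemma is
$$\max_{i\in I}(-g_i)<\sqrt D+o_P(D^{-1/2}).$$
For deterministic perturbations, $\bar\Phi(\sqrt D+o(D^{-1/2}))\sim\bar\Phi(\sqrt D)$. Bounding the random perturbation w.h.p. by deterministic ones, we find that the probability is $\exp(-(1+o(1))|I|\bar\Phi(\sqrt D))+o(1)$. Finally, $e^{-(1+o(1))x}=e^{-x}+o(1)$ uniformly in $x\ge0$. ∎

### B.2 Proof of Corollary 6

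Here $p=O(n\ell)$ and $D\sim A\ell$. Both $\max_ig_i$ and $\max_i(-g_i)$ are $(1+o_P(1))\sqrt{2\ell}$. By (12) and (13), in probability,
$$s_1\max_ia_i^{\mathrm G}\to1+\sqrt{2/A},\qquad s_1\min_ia_i^{\mathrm G}\to1-\sqrt{2/A}.$$
The entries of $Z$ have bounded moments of every order, so $Z$ is light. Lemma 16 with both signs $\sigma$ transfers these limits to $a$. ∎

### B.3 Proofs of Theorems 7 and 8

Put $S_{ij}=n^{-1/2}\sum_{k\ne i}z_{kj}$. Under (A4), this variable is independent of row $i$. By Lindeberg's central limit theorem, it converges in law to $g$, uniformly in $i,j$ and the labels.

**Lemma 20.** Assume (A1) and (A4), and take a marking with $\mathbb P[A_{ij}]\le C/(np)$.

1. The maximum of $|T_i-t_{ij}|+|\tau w_j^{(i)}-S_{ij}|$ over marked entries tends to zero in probability.
2. If each event $B_{ij}\subset A_{ij}$ is determined by column $j$ and its marks, then
$$\mathbb P[\text{no }B_{ij}\text{ occurs}]=\exp\Big(-\sum_{i,j}\mathbb P[B_{ij}]\Big)+o(1).$$

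*Proof.* Both differences in part 1 are independent of $A_{ij}$. By a union bound, it suffices to show that each tends to zero in probability, uniformly in $i,j$. The first has second moment at most $Cn/p$.

For the second, delete row $i$ and column $j$, and call the resulting quantities $K'$, $G'$ and $a'$. Fix $\varepsilon\in(0,1/2)$, and let $\Omega$ be the event $\lambda_{\min}(K')\ge(1-\varepsilon)p$, which holds w.h.p. by Lemma 10. On $\Omega$, with $N=n-1$,
$$\frac p2\|pa'-\mathbf 1\|^2\le(pa'-\mathbf 1)^\top K'(pa'-\mathbf 1)\le\frac{pN}{1-\varepsilon}-2pN+\mathbf 1^\top K'\mathbf 1 .$$
Since $\mathbb E\,\mathbf 1^\top K'\mathbf 1\le pN$, we get $\mathbb E[\|pa'-\mathbf 1\|^2;\Omega]\le(4\varepsilon+o(1))n$. As $\varepsilon$ is arbitrary, $\|pa'-\mathbf 1\|^2=o_P(n)$.

Let $z$ be column $j$ with entry $i$ deleted. It is independent of $a'$, so
$$\tau z\cdot a'-S_{ij}=n^{-1/2}z\cdot(pa'-\mathbf 1)=o_P(1).$$
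Also $\mathbb Ez^\top G'z\le Cn/p\to0$. Formula (4) now proves part 1.

For part 2, Bonferroni's inequalities give $\mathbb P[\bigcup_iB_{ij}]=\sum_i\mathbb P[B_{ij}]+O(p^{-2})$, and this is $O(1/p)$. Multiply the complementary probabilities over the independent columns. ∎

We first record a consequence. For any fixed $\theta>0$, along any subsequence,
$$np\,\mathbb P[|\xi|>\tau]\ge\theta\quad\Longrightarrow\quad\limsup\mathbb P[\mathrm{SVP}]\le e^{-\theta\bar\Phi(2)}.\tag{14}$$
To prove this, thin the events $\{|z_{ij}|>\tau\}$ by independent coins so that $\mathbb P[A_{ij}]=\theta/(np)$. Let $B_{ij}=A_{ij}\cap\{\operatorname{sign}(z_{ij})S_{ij}\ge2\}$, so that $\sum_{i,j}\mathbb P[B_{ij}]\to\theta\bar\Phi(2)$. By Lemma 20(1), w.h.p. each $B_{ij}$ that occurs forces $T_i\ge3/2$, and hence $a_i<0$. Lemma 20(2) gives (14).

**Proof of Theorem 7.** Theorem 4 shows that statement 1 implies statement 2. Taking $A=3$ shows that statement 2 implies statement 3.

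Suppose that statement 1 fails. Then $\mathbb P[|\xi|>t_k]\ge c\,t_k^{-4}\log^3t_k$ along some sequence $t_k\to\infty$. Fix $A>0$ and let $p=\lceil An\log n\rceil$. Let $n_k$ be the largest $n$ for which $\tau\le t_k$. Along this subsequence, $\tau\sim t_k$ and $\log\tau\sim\ell/2$, so
$$\liminf np\,\mathbb P[|\xi|>\tau]\ge\frac c{8A^3}>0 .$$
By (14), statement 3 fails. ∎

**Proof of Theorem 8.** By passing to subsequences, assume that $np\,\mathbb P[|\xi|>\tau]\to\Lambda\in[0,\infty]$. If $\Lambda=\infty$, apply (14) with arbitrarily large $\theta$. If $p>n^3$, then $\Lambda=0$ by Chebyshev's inequality, and (5) applies. We may therefore assume that $\Lambda<\infty$ and $p\le n^3$.

Since $\mathbb P[|\xi|>\tau]=\tau^{-\nu+o(1)}$, we have $p\ge n^{(\nu+2)/(2\nu-2)-o(1)}$. As $\nu<4$, this gives $p\ge n^{1+c}$. As $\nu>2$, it gives $p^{\rho-1}\ge n^{2+c}$ for some $\rho\in(2,\nu)$. Thus Lemma 12 applies.

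Potter's bound [18, Theorem 1.5.6] gives, for large $n$ and all $s\in(0,1]$,
$$np\,\mathbb P[|\xi|>s\tau]\le Cs^{-4}\,np\,\mathbb P[|\xi|>\tau]\le Cs^{-4}.\tag{15}$$
For bounded $s\tau$, the first inequality follows from $\tau^4\mathbb P[|\xi|>\tau]\to\infty$.

Fix $\varepsilon\in(0,1)$. By (15) and a dyadic decomposition, the bound in Lemma 12(1) with $\eta=1/2$ is at most $\omega(\varepsilon)+o(1)$, where
$$\omega(\varepsilon)=C\sum_{k\ge0}(2^k/\varepsilon)^4e^{-c4^k/\varepsilon^2}\to0\quad\text{as }\varepsilon\to0 .$$
Next apply Lemma 12(2) with $x=1/4$, marking the entries with $|z_{ij}|>\tau/\ell^3$. This is allowed by (15). With probability at least $1-\omega(\varepsilon)-o(1)$, every row with $\max_j|z_{ij}|\le\varepsilon\tau$ then has $|T_i|\le3/4$.

For the remaining rows, apply Lemma 20 with $A_{ij}=\{|z_{ij}|>\varepsilon\tau\}$. By regular variation, $\max_{i,j}|z_{ij}|/\tau$ is tight. Hence
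$$T_i=z_{ij}S_{ij}/\tau+o_P(1)$$
simultaneously for all marked entries. For $\delta\in(0,1)$, let $B_{ij}^\pm=A_{ij}\cap\{z_{ij}S_{ij}/\tau>1\pm\delta\}$. Up to an error $\omega(\varepsilon)+o(1)$, the probability of SVP lies between the probability that no $B^-_{ij}$ occurs and the probability that no $B^+_{ij}$ occurs.

Given $A_{ij}$, the variable $|z_{ij}|/\tau$ converges in law to the Pareto distribution of index $\nu$ on $[\varepsilon,\infty)$. The variable $S_{ij}$ is independent of $z_{ij}$ and has a symmetric normal limit. Therefore
$$\sum_{i,j}\mathbb P[B_{ij}^\pm]\to\Lambda\int_\varepsilon^\infty\bar\Phi\Big(\frac{1\pm\delta}s\Big)\nu s^{-\nu-1}\,ds .$$
Apply Lemma 20(2), then let $\delta\to0$ and $\varepsilon\to0$. The integral tends to $\int_0^\infty\bar\Phi(u)\,\nu u^{\nu-1}\,du=m_\nu$. Hence $\mathbb P[\mathrm{SVP}]\to e^{-m_\nu\Lambda}$. ∎
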